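# Poisson Deconvolution for Discrete Signals with Few Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a uniform measure on $k$ points of $\mathbb R^d$ from Poisson counts of its blurred image in $m$ bins, at illumination time $t$. Hundrieser, Manole, Litskevich and Munk proved that the minimax Wasserstein risk is of order $t^{-1/2k}$ for Gaussian and certain compactly supported kernels, provided that $m$ grows polynomially faster than $t^{d/2}$. We find the sharp condition on $m$. A number of bins independent of $t$ suffices for every real-analytic kernel and, if the bins are convex, for every compactly supported kernel of class $C^{k-1}$. For compactly supported $C^s$ kernels with $s<k-1$, it suffices that $m\ge t^{d/(2s+2)}$, and this exponent cannot be lowered. For analytic kernels, the maximum likelihood estimator attains the optimal rate from $2dk+1$ generic pixels. Our results prove a conjecture of those authors on Gaussian kernels. For the Airy kernel, we show that the minimax risk is of order $t^{-1/(2k-1)}+(t\sqrt m)^{-1/2k}$ when $k\ge2$ and a dark ring is visible.

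## 1 Introduction

In fluorescence microscopy and astronomy, the light of a few point sources is blurred by an optical system and counted on a finite array of detectors. The accuracy with which the sources can be located is limited both by the number of photons and by the number of detectors.

Hundrieser, Manole, Litskevich and Munk (2025), henceforth HMLM, developed a minimax theory for the first limitation. To make the second negligible, they let the number of detectors grow polynomially with the illumination time. In the plane, their main theorem requires more pixels than photons, whereas the pixels of a real instrument are fixed. HMLM expected their condition to be suboptimal. For fixed bins they proved consistency in dimension one, and they conjectured that for Gaussian kernels the maximum likelihood estimator (MLE) keeps its rate. They also left open the case of analytic kernels such as the Airy pattern. This paper answers these questions.

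### 1.1 Problem Setting

Let $\mathcal U_k(\Theta)$ be the set of measures $\mu=\frac1k\sum_{j=1}^k\delta_{\theta_j}$ with $\theta_j\in\Theta\subseteq\mathbb R^d$, where repetitions are allowed. Given a probability density $K$ and disjoint bins $B_1,\dots,B_m\subseteq\Omega$, we observe independent counts
$$X_i\sim\mathrm{Poi}\big(t\lambda_i(\mu)\big),\qquad \lambda_i(\mu)=\int_{B_i}K*\mu(x)\,dx ,\tag{1}$$
where $t\ge1$. The sets $\Theta$ and $\Omega$ are always convex and compact, with nonempty interior. For given bins, the minimax risk in the 1-Wasserstein distance is
$$\mathcal R(t,m)=\inf_{\hat\mu}\sup_{\mu\in\mathcal U_k(\Theta)}\mathbb E_\mu W_1(\hat\mu,\mu).$$

**Assumption 1.** The bins partition $\Omega$ into Borel sets of positive measure and of diameter at most $h:=C_0m^{-1/d}$, where $C_0$ is fixed.

**Assumption 2.** Either (i) $K$ is compactly supported and $\Theta+\operatorname{supp}K\subseteq\Omega$, or (ii) $K$ is real-analytic on $\mathbb R^d$.

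Assumption 1 is that of HMLM. Assumption 2 is weaker than theirs. In case (ii) they require $K$ to be Gaussian. In case (i) they require $K$ to be Lipschitz and to split off, along one direction, a $C^k$ factor satisfying an integrability condition.

### 1.2 Theory: Main Results

Our benchmark is Theorem 1 of HMLM: for their kernels, $\mathcal R(t,m)\asymp t^{-1/2k}$ when $m\ge t^{(d+\gamma)/2}$ for a fixed $\gamma>0$. For compactly supported kernels they note that $\gamma=0$ is allowed.

**Theorem 1 (Global minimax risk).** *Let Assumptions 1 and 2 hold.*

*(i) Suppose that $K\in C^k$, or that $K\in C^{k-1}$ and the bins are convex. There is a constant $m_0=m_0(\Theta,\Omega,C_0,K,k)$ such that*
$$\mathcal R(t,m)\lesssim t^{-\frac1{2k}}\qquad\text{for all } m\ge m_0,\ t\ge1 .$$
*If $K$ is analytic and positive, the MLE attains this bound.*

*(ii) Suppose that Assumption 2(i) holds and that $K\in C^s$ for some $s>0$. For $s=1$, Lipschitz continuity is enough. Then, for all $m,t\ge1$,*
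$$\mathcal R(t,m)\lesssim t^{-\frac1{2k}}+m^{-\frac{s+1}{dk}} .$$
*In particular, the rate $t^{-1/2k}$ is attained when $m\ge t^{d/(2s+2)}$.*

*(iii) If $K^{1/2k}\in C^k(\Omega-\Theta)$, then $\mathcal R(t,m)\gtrsim t^{-1/2k}$ for all $m,t\ge1$.*

Part (iii) covers smooth positive kernels and the standard radial bump function. For the kernels of HMLM, the same lower bound holds for every partition by their Proposition 29. Their Theorem 1 therefore holds under the following conditions.

| Kernel of HMLM | Sufficient number of bins |
|---|---|
| Gaussian, any $d$ | $m\ge m_0$ |
| Compactly supported, $d=1$ | $m\ge m_0$ |
| Compactly supported, $d\ge2$ | $m\ge t^{d/4}$ |

Below smoothness $k-1$, the discretization term in part (ii) is sharp up to a logarithm.

**Theorem 2 (Sharpness of the bin condition).** *Let $0<s<k-1$ and $\Theta=[-1,1]^d$, and divide $\Omega=[-2,2]^d$ into $m=n^d$ equal cubes. There is a kernel $K\in C^s$ supported in $[-1,1]^d$ with the following property. For every $L$, there are infinitely many $n$ such that*
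$$\mathcal R(t,m)\gtrsim m^{-\frac{s+1}{dk}}(\log m)^{-\frac1k}\qquad\text{for all }t\le n^L .$$
*Hence $t^{1/2k}\mathcal R(t,m)$ is unbounded along $m=t^\beta$ whenever $0<\beta<d/(2s+2)$. If $s=1$ and $d\ge2$, the kernel can be chosen to satisfy the assumptions of HMLM.*

For convex bins, the exponent of $t$ in the required number of bins is thus $d/(2s+2)$ when $s<k-1$, and it jumps to zero at $s=k-1$. In particular, the exponent $d/4$ in the table is optimal for $k\ge3$.

For analytic kernels, the smallest possible number of bins is known within a factor of about two. In the next result the bins are fixed disjoint subsets of $\Omega$ of positive measure. They need not be small or cover $\Omega$, and the constants may depend on them.

**Theorem 3 (Minimax risk with few pixels).** *Let $K$ be analytic. In each of the following cases, $\mathcal R(t,m)\asymp t^{-1/2k}$ and the MLE attains this rate.*

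*(i) $K$ is Gaussian with diagonal covariance, and the bins include a product grid built from any $2k$ disjoint intervals on each axis.*

*(ii) $m=2dk+1$ and $B_i=B+a_i$, where $B$ is a given bounded Borel set and $(a_1,\dots,a_m)$ lies outside a Lebesgue null set.*

*With any $m<dk$ bins, the risk does not tend to zero as $t\to\infty$.*

When the kernel has zeros, smaller pixels can give a rate faster than $t^{-1/2k}$. The main example is the point spread function of a circular aperture,
$$K(x)=\frac{J_1(|x|)^2}{\pi|x|^2},\qquad x\in\mathbb R^2 .\tag{2}$$
It vanishes on the *dark rings* $|x|=R$, where $R$ ranges over the positive zeros of the Bessel function $J_1$.

**Theorem 4 (Minimax risk for the Airy kernel).** *Let $d=2$, $k\ge2$, and let $K$ be given by (2). Suppose that Assumption 1 holds and that, for every $y\in\Theta$, some dark ring of $K(\cdot-y)$ meets the interior of $\Omega$. There is a constant $m_0$ such that, for all $m\ge m_0$ and $t\ge1$,*
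$$\mathcal R(t,m)\asymp t^{-\frac1{2k-1}}+\big(t\sqrt m\big)^{-\frac1{2k}} .$$

The rate improves with $m$ until $m\asymp t^{2/(2k-1)}$, and it is $t^{-1/(2k-1)}$ from then on.

Our estimators also adapt to the clustering of the signal. For $\mu=\frac1k\sum_j\delta_{\theta_j}$, let $\rho_i$ be the positive solution of $\prod_{j=1}^k(\rho_i+|\theta_i-\theta_j|)=t^{-1/2}$.

**Corollary 5 (Local rates).** *Assume the setting of Theorem 1(i), of Theorem 1(ii) with $m\ge t^{d/(2s+2)}$, or of Theorem 3(i) or (ii). There is an estimator whose atoms, suitably labelled, satisfy*
$$\mathbb E_\mu\max_i\ |\hat\theta_i-\theta_i|^2/\rho_i^2\lesssim1\qquad\text{for all }\mu\in\mathcal U_k(\Theta).$$

No separation is assumed. An atom in an isolated cluster of $r$ atoms has $\rho_i\lesssim t^{-1/2r}$. Moreover, the local Theorems 2 and 3 of HMLM use their condition on $m$ only to bound the mean squared error of the fitted moments by a multiple of $1/t$. We prove that bound, so those theorems also hold under the conditions in the table.

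### 1.3 Estimators

HMLM compare the data with the unbinned intensity, which produces an additive discretization error of order $h$. We compare the data with the exact bin intensities. For smooth kernels, the discretization error is then a small multiple of the moment distance between the two measures being compared, and it can be absorbed. This applies both to a binned method of moments and to the MLE. For the Airy kernel we add a second stage, which re-estimates one complex moment from the photons near a dark ring.

### 1.4 Connections to Mixture Models and Super-Resolution

Optimal rates for finite mixing measures were obtained by Heinrich and Kahn (2018), Wu and Yang (2020) and Doss et al. (2023). Their dependence on separation and clustering has since been refined by Nguyen et al. (2026a,b) and Le et al. (2026). These works concern unbinned samples. Our moment estimator is a minimum-distance estimator of the kind studied by Wei et al. (2023), and correcting moments for grouping goes back to Sheppard (1898). Limits of normalized differences of mixtures are a standard tool; see Gassiat and van Handel (2014) and Heinrich and Kahn (2018).

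Chebyshev systems give exact recovery of nonnegative spikes from finitely many samples of a Gaussian blur (Schiebinger et al., 2018; Eftekhari et al., 2021; Kurmanbek and Robeva, 2022). Theorem 3(i) uses the same count of zeros, as does the consistency result of HMLM. The dimension count behind Theorem 3(ii) is due to Sontag (2002) and, for multisets, to Amir et al. (2023). We apply both arguments to limits of colliding configurations, which turns injectivity into a sharp rate.

Kulaitis et al. (2021) found the boundary $t^{-1/4}$ for testing one source against two with a positive kernel. Paúr et al. (2018, 2019) discovered that zeros of the kernel increase the Fisher information for the separation of two sources, and Darekar et al. (2026) study their effect on testing. Theorem 4 builds on this insight. We know of no earlier minimax rate for the Airy kernel that covers general $k$ or tracks the pixel size.

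The product in Corollary 5 is the classical measure of conditioning for polynomial roots. Versions of it appear in the local loss of HMLM and in the pair correlation factor of Aryan (2025).

### 1.5 Outline

Sections 2 and 3 treat the two estimators, Section 4 the lower bounds, Section 5 fixed bins, and Section 6 the Airy kernel. Section 7 discusses what remains open. Most proofs are in the appendices.

### 1.6 Notation

We write $|\cdot|$ for the Euclidean norm and for Lebesgue measure. For noninteger $s$, $C^s$ is the Hölder space. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $\Theta,\Omega,C_0,K,k$ and $s$. The operator $\Pi$ replaces a function on $\Omega$ by its average over each bin. We set
$$M(\mu,\nu)=\max_{1\le|\alpha|\le k}\Big|\int y^\alpha\,d(\mu-\nu)\Big|,\qquad Tw(y)=\int_\Omega w(x)K(x-y)\,dx .$$
If $w$ equals $w_i$ on $B_i$, then $\int Tw\,d\mu=\sum_iw_i\lambda_i(\mu)$. We also write $\phi_i=T\mathbf 1_{B_i}$ and $\varepsilon_i=X_i/t-\lambda_i(\mu)$.

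For real or complex atoms, let $p_\mu(z)=\prod_j(z-\theta_j)$. By Newton's identities, its coefficients are polynomials in the first $k$ moments. Hence the coefficients of $p_\mu-p_\nu$ are $O(M(\mu,\nu))$.

## 2 The Binned Method of Moments Estimator

### 2.1 Moment Comparison Inequalities

Our basic inequality says that the first $k$ moments control every test function with $k$ derivatives. The exact number of derivatives is what produces the threshold $k-1$ in Theorem 1.

**Lemma 6 (Smooth test functions).** *For all $\mu,\nu\in\mathcal U_k(\Theta)$ and $f\in C^k(\Theta)$,*
$$\Big|\int f\,d(\mu-\nu)\Big|\le C(\Theta,k)\,\|f\|_{C^k(\Theta)}\,M(\mu,\nu).$$

The next lemma is an atomwise form of the inequality $W_1^k\lesssim M$ of HMLM. Like their proof, ours combines root perturbation (Ostrowski, 1973) with the projection argument of Doss et al. (2023).

**Lemma 7 (Atoms from moments).** *The atoms $\theta_j$ of $\mu$ and $\eta_j$ of $\nu$ can be labelled so that*
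$$\prod_{j=1}^k\big(|\theta_i-\eta_i|+|\theta_i-\theta_j|\big)\lesssim M(\mu,\nu)\qquad\text{for every }i.$$
*In particular, $W_1^k(\mu,\nu)\lesssim M(\mu,\nu)$.*

Let $\mathcal S$ be the weak-$*$ closure, in the dual of $C^k(\Theta)$, of the normalized differences $(\mu-\nu)/M(\mu,\nu)$ with $\mu\neq\nu$. By Lemma 6 and the Banach–Alaoglu theorem, $\mathcal S$ is compact and metrizable. Each $\sigma\in\mathcal S$ is the limit of a sequence of normalized differences whose $2k$ atoms converge. We denote their limits, with repetitions, by $z=(z_1,\dots,z_{2k})$.

**Lemma 8 (Limits of differences).** *(i) Each $\sigma\in\mathcal S$ is a nonzero distribution. It is a linear combination of those $\partial^\alpha\delta_y$ such that, for each coordinate $l$, the number $y_l$ occurs more than $\alpha_l$ times among $z_{1,l},\dots,z_{2k,l}$.*

*(ii) If $\sigma\ne0$ is a distribution with finite support, and $\phi$ is analytic and integrable with $\int\phi\ne0$, then $\phi*\sigma$ is analytic and not identically zero.*

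### 2.2 Statistical Performance

**Proposition 9 (Binned moment comparison).** *In the settings of Theorem 1(i) and (ii), there are $J\lesssim1$ and weights $|w_{ji}|\lesssim1$ such that, for all $\mu,\nu\in\mathcal U_k(\Theta)$,*
$$M(\mu,\nu)\le\max_{j\le J}\Big|\sum_{i=1}^mw_{ji}\big(\lambda_i(\mu)-\lambda_i(\nu)\big)\Big|+b .\tag{3}$$
*Here $b=0$ in case (i), for $m\ge m_0$, and $b\lesssim h^{s+1}$ in case (ii).*

With these weights, define
$$\hat\mu^{\rm MM}\in\operatorname*{argmin}_{\nu\in\mathcal U_k(\Theta)}\ \max_{j\le J}\Big|\sum_iw_{ji}\big(X_i/t-\lambda_i(\nu)\big)\Big| .$$
A minimizer exists by compactness. The sample space is countable, so measurability is automatic.

**Proposition 10.** *In the setting of Proposition 9, $\mathbb E_\mu M^2(\hat\mu^{\rm MM},\mu)\lesssim t^{-1}+b^2$ for all $\mu$ and all $t>0$.*

*Proof.* By (3) and the triangle inequality, $M(\hat\mu^{\rm MM},\mu)\le2\max_j|\sum_iw_{ji}\varepsilon_i|+b$. Each sum is centered and has variance $t^{-1}\sum_iw_{ji}^2\lambda_i(\mu)\lesssim t^{-1}$. ∎

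## 3 Maximum Likelihood Estimation

The MLE is any maximizer of $\sum_i\{X_i\log\lambda_i(\nu)-t\lambda_i(\nu)\}$ over $\nu\in\mathcal U_k(\Theta)$. Call a family of bins *stable*, with constant $\Lambda$, if
$$M(\mu,\nu)\le\Lambda\sum_i|\lambda_i(\mu)-\lambda_i(\nu)|\qquad\text{for all }\mu,\nu\in\mathcal U_k(\Theta).\tag{4}$$
By Proposition 9, all partitions in Theorem 1(i) are stable with a common constant.

**Proposition 11.** *If $K$ is analytic and the bins are stable, then $\sup_\mu\mathbb E_\mu M^2(\hat\mu^{\rm MLE},\mu)\le C/t$. If $K>0$ on $\Omega-\Theta$, then $C$ depends on the bins only through $\Lambda$.*

The proof applies Lemma 6 to a random test function and needs no entropy bounds.

## 4 Minimax Lower Bounds

We use Le Cam's two-point method. With the convention $0/0=0$, set
$$\Delta(\mu,\nu)=\sum_i\frac{(\lambda_i(\mu)-\lambda_i(\nu))^2}{\lambda_i(\mu)+\lambda_i(\nu)} .$$

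**Lemma 12.** *(i) If $t\Delta(\mu,\nu)\le1$, then $\mathcal R(t,m)\ge W_1(\mu,\nu)/(4e)$.*

*(ii) If $K^{1/2k}\in C^k(\Omega-\Theta)$, then $\Delta(\mu,\nu)\lesssim M^2(\mu,\nu)$ for every choice of bins.*

Let $\mu_\rho$ and $\nu_\rho$ be uniform on the $k$ solutions $y\in[-\rho,\rho]$ of $\cos(k\arccos(y/\rho))=\frac12$ and of $\cos(k\arccos(y/\rho))=-\frac12$, respectively. The polynomials $p_{\mu_\rho}$ and $p_{\nu_\rho}$ differ by a constant, so the moments of order less than $k$ agree. For small $\rho$, we place both measures on a line through an interior point of $\Theta$. Then
$$W_1(\mu_\rho,\nu_\rho)\asymp\rho,\qquad M(\mu_\rho,\nu_\rho)\lesssim\rho^k.\tag{5}$$

Theorem 2 rests on aliasing: a small oscillation of the kernel, synchronized with the grid, can cancel the difference between these two signals in every bin.

**Proposition 13 (Aliasing).** *Let $d=1$ and $0<s<k-1$. Divide $[-2,2]$ into $n$ equal bins, and put $r_n=(n^{s+1}\log n)^{-1/k}$. There is a density $K\in C^s$ supported in $[-1,1]$ such that, for every integer $L\ge2$, some $n\ge L$ and $\rho\in[r_n,2r_n]$ satisfy*
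$$\sum_i|\lambda_i(\mu_\rho)-\lambda_i(\nu_\rho)|<n^{-L}.\tag{6}$$

## 5 Stability under Finite Discretization

For analytic $K$, the map $\sigma\mapsto\sum_i|\sigma(\phi_i)|$ is continuous on the compact set $\mathcal S$. Hence the bins are stable as soon as
$$\text{no }\sigma\in\mathcal S\text{ satisfies }\int_{B_i}K*\sigma=0\text{ for all }i.\tag{7}$$

**Proposition 14.** *The bins in Theorem 3(i) and (ii) satisfy (7), and so they are stable.*

**Remark 15.** Equality of the weights enters Lemma 6 only through a bound of $k-1$ on a number of sign changes. For $k$-atomic probability measures with arbitrary weights, that bound becomes $2k-2$. The proofs of Lemmas 6 and 8, and of Proposition 14 for Gaussian grids, then apply with moments and derivatives of order up to $2k-1$. Taking $f=K(x-\cdot)$ in Lemma 6 gives, for these grids,
$$\|K*(\mu-\nu)\|_{L^2(\mathbb R^d)}\le C\sum_i|\lambda_i(\mu)-\lambda_i(\nu)| .$$
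This is the inequality that HMLM ask for at the end of their Section 5.

## 6 The Airy Kernel

Identify $\mathbb R^2$ with $\mathbb C$. For a tight cluster, the estimation error is dominated by the error in the constant coefficient of $p_\mu$, expanded about the center of the cluster. To first order, this is the error in the $k$-th complex moment. That moment can be read off any arc of a dark ring, where the Poisson noise is small.

**Lemma 16 (Moments from a dark ring).** *Let $K$ be the kernel (2), $k\ge2$, $R$ a positive zero of $J_1$, and $I\subseteq[0,2\pi]$ an interval of positive length. There is a bounded function $A:I\to\mathbb C$ such that the Taylor polynomial of degree $k$ at $0$ of*
$$y\mapsto\int_IA(\varphi)K(Re^{i\varphi}-y)\,d\varphi$$
*is the complex monomial $y^k$.*

Appendix F turns this into an estimator, and proves the matching lower bound using two regular $k$-gons.

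## 7 Outlook and Discussion

Our constants are not uniform in $k$. For general analytic kernels, $m_0$ comes from compactness and is not explicit. The estimators require nonconvex optimization, whose cost we have not analyzed.

Three questions remain. We do not know the smallest sufficient number of pixels between $dk$ and $2dk+1$. For nonconvex bins, the optimal exponent is open when $k-1\le s<k$. Finally, Corollary 5 is only an upper bound, and we do not claim that it is sharp at every configuration.

## Appendix A. Proofs for Section 1

**Proof of Theorem 1.** Lemma 7 and Jensen's inequality give $\mathbb EW_1\lesssim(\mathbb EM^2)^{1/2k}$. Parts (i) and (ii) now follow from Propositions 10 and 11. For (iii), apply Lemma 12 and (5) with $\rho=ct^{-1/2k}$ and $c$ small. ∎

**Proof of Theorem 2.** Let $K_1$ be given by Proposition 13. Let $K_0$ be a smooth density on $[-1,1]$, positive in the interior and proportional to $\exp(-1/(1-|x|))$ near $\pm1$. Put $K(x)=K_1(x_1)\prod_{l\ge2}K_0(x_l)$, and place $\mu_\rho,\nu_\rho$ on the first axis.

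The sum in (6) is the same as in dimension one, and it dominates $\Delta(\mu_\rho,\nu_\rho)$. Using Proposition 13 for all $L'\ge L$ gives infinitely many $n$, and Lemma 12(i) gives the stated bound. If $s=1$ and $d\ge2$, then $K$ is Lipschitz, and Lemma 28(i) of HMLM shows that the factor $K_0$ meets their regularity condition. ∎

**Proof of Theorem 3.** The upper bounds follow from Propositions 14 and 11 and Lemma 7. The zero set of an analytic density is null, so each $\phi_i$ is smooth and positive on $\Theta$. Lemma 6 therefore gives $\Delta\le CM^2$, and the lower bound follows from Lemma 12(i) and (5).

Now let $m<dk$. Near a configuration of distinct interior points, the map $(\theta_1,\dots,\theta_k)\mapsto\mu$ is injective. By invariance of domain, the continuous map $(\theta_1,\dots,\theta_k)\mapsto(\lambda_i(\mu))_i\in\mathbb R^m$ is not injective there. So two distinct signals have the same law for all $t$. ∎

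**Proof of Corollary 5.** Let $P_i(r)=\prod_j(r+|\theta_i-\theta_j|)$. The ratio $P_i(r)/r$ is nondecreasing, and $P_i(\rho_i)=t^{-1/2}$. Hence Lemma 7 gives $|\hat\theta_i-\theta_i|/\rho_i\le\max\{1,C\sqrt t\,M(\hat\mu,\mu)\}$. Apply Proposition 10 or 11. ∎

## Appendix B. Proofs for Section 2

### B.1 Proof of Lemma 6

Write $M=M(\mu,\nu)$.

**Step 1. The line.** Let $F$ be the difference of the two distribution functions. Then $kF$ is integer-valued and compactly supported, and its total variation is at most $2k$. If it changes sign $l$ times, its variation is at least $2l+2$. So $l\le k-1$.

Choose $x_1<\dots<x_l$ in $\Theta$ such that $qF$ has constant sign, where $q(y)=\prod_j(y-x_j)$. Let $P$ be the polynomial of degree less than $l$ that interpolates $f'$ at these points, with $P=0$ if $l=0$. By Newton's interpolation formula, the coefficients of $P$ are $O(\|f\|_{C^k})$, and $|f'-P|\le\|f\|_{C^k}|q|$ on $\Theta$. Integration by parts gives $|\int y^jF|\le M$ for $j\le k-1$, and
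$$\Big|\int f\,d(\mu-\nu)\Big|=\Big|\int f'F\Big|\le\Big|\int PF\Big|+\|f\|_{C^k}\Big|\int qF\Big|\lesssim\|f\|_{C^k}M .$$
In any dimension, applying this to the projections of $\mu$ and $\nu$ in the direction of $\xi$ yields
$$\Big|\int e^{i\langle\xi,y\rangle}d(\mu-\nu)(y)\Big|\lesssim(1+|\xi|)^kM .\tag{8}$$

**Step 2. General dimension.** We use a Whitney-type decomposition. List the distinct atoms of $\mu+\nu$ as $y_1,\dots,y_n$, where $n\le2k$. Put $r_1=1$ and $r_j=\min_{l<j}|y_j-y_l|$. Fix a smooth $\chi$ that is compactly supported in the open unit ball and equals $1$ near $0$. Starting from $f_1=f$, let $P_j$ be the Taylor polynomial of $f_j$ of degree $k-1$ at $y_j$, and set
$$g_j=\chi\big((\cdot-y_j)/r_j\big)P_j,\qquad f_{j+1}=f_j-g_j .$$
By induction, all derivatives of $f_{j+1}$ of order less than $k$ vanish at $y_1,\dots,y_j$. In particular, $f=\sum_jg_j$ at every atom.

Taylor expansion at the nearest earlier point gives $|\partial^\alpha f_j(y_j)|\lesssim\|f_j\|_{C^k}r_j^{k-|\alpha|}$ for $|\alpha|<k$. For $j=1$ this bound is trivial. Thus $g_j=r_j^kG_j((\cdot-y_j)/r_j)$, where $G_j$ is $\chi$ times a polynomial of degree less than $k$ with coefficients $O(\|f_j\|_{C^k})$. Since $r_j\lesssim1$,
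$$\|g_j\|_{C^k}\lesssim\int|\hat g_j(\xi)|(1+|\xi|)^kd\xi=\int|\hat G_j(\xi)|(r_j+|\xi|)^kd\xi\lesssim\|f_j\|_{C^k}.$$
There are at most $2k$ steps, so $\|f_j\|_{C^k}\lesssim\|f\|_{C^k}$ for all $j$. Fourier inversion and (8) give $|\int g_j\,d(\mu-\nu)|\lesssim\|f\|_{C^k}M$. Sum over $j$. ∎

### B.2 Proof of Lemma 7

By a union bound over a uniformly random direction, there is a unit vector $v$ with $|\langle v,y-y'\rangle|\ge c(d,k)|y-y'|$ for all pairs among the $2k$ atoms. Projection along $v$ increases $M$ by at most a constant factor. We may therefore assume that $d=1$, with all atoms in $[-R+1,R-1]$ for a constant $R$. Label both lists increasingly.

Fix $i$ with $r=|\theta_i-\eta_i|>0$. Choose $x$ strictly between $\theta_i$ and $\eta_i$, at distance at least $r/4k$ from every $\theta_j$. Then $|x-\theta_j|\gtrsim r+|\theta_i-\theta_j|$ for all $j$.

The two measures have different numbers of atoms below $x$. By Rouché's theorem, some $z$ on the circle with diameter $[-R,x]$ satisfies
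$$|p_\mu(z)|\le|p_\mu(z)-p_\nu(z)|\lesssim M(\mu,\nu).$$
The claim follows because $|z-\theta_j|\ge\min\{|x-\theta_j|,1\}\gtrsim|x-\theta_j|$. ∎

### B.3 Proof of Lemma 8

(i) The normalization $\max_{1\le|\alpha|\le k}|\sigma(y^\alpha)|=1$ passes to the limit, so $\sigma\ne0$. Its support lies in $\{z_1,\dots,z_{2k}\}$, so it is a finite combination of derivatives of point masses.

Let $q_l(y)=\prod_j(y_l-z_{j,l})$. Each approximating difference is annihilated by multiplication with the corresponding polynomial formed from its own atoms. These polynomials converge to $q_l$, and the differences are bounded in the dual of $C^k$. Hence $q_l\sigma=0$.

Near a support point $y'$, the polynomial $q_l$ is a nonvanishing function times $(y_l-y_l')^{n}$, where $n$ is the number of occurrences of $y'_l$. This forces the coefficient of $\partial^\alpha\delta_{y'}$ to vanish whenever $\alpha_l\ge n$.

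(ii) The function $\phi*\sigma$ is a finite combination of derivatives of translates of $\phi$, so it is analytic. Its Fourier transform, as a tempered distribution, is $\hat\phi\hat\sigma$. This is nonzero because $\hat\phi\neq0$ near the origin and $\hat\sigma$ is a nonzero entire function. ∎

### B.4 Proof of Proposition 9

**Step 1. The unbinned inequality.** There are polynomials $\psi_1,\dots,\psi_J$ such that
$$2M(\mu,\nu)\le\max_j\Big|\int T\psi_j\,d(\mu-\nu)\Big|\qquad\text{for all }\mu,\nu.\tag{9}$$
Under Assumption 2(i), $T$ sends $x^\alpha$ to $\int(x+y)^\alpha K(x)dx$ for $y\in\Theta$. This equals $y^\alpha$ plus terms of lower degree. So $T$ is a bijection of the polynomials of degree at most $k$, and we take the preimages of the monomials $2y^\alpha$.

Under Assumption 2(ii), let $\sigma\in\mathcal S$. By Lemma 8, $K*\sigma$ does not vanish identically on $\Omega$. So some polynomial $\psi$ has $\sigma(T\psi)=\int_\Omega\psi\,(K*\sigma)>2$. This condition is open in $\sigma$, and a finite subcover of $\mathcal S$ gives (9).

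For $\psi=\psi_j$, let $r=\psi-\Pi\psi$ on $\Omega$ and $r=0$ elsewhere. Then $\|r\|_\infty\lesssim h$.

**Step 2. Smooth kernels.** We claim that $\|Tr\|_{C^k(\Theta)}\to0$ as $m\to\infty$, uniformly over the admissible partitions. If $K\in C^k$, this norm is $O(h)$.

Otherwise $K\in C^{k-1}$ has compact support and the bins are convex. Each bin then has perimeter $O(h^{d-1})$. The distributional gradient of $r$ is therefore a measure of total mass
$$O\big(|\Omega|+m\cdot h\cdot h^{d-1}\big)=O(1).$$
Since $Tr$ is a convolution, one derivative may be placed on $r$. Hence $Tr\in C^k$, and for every smooth compactly supported $\tilde K$,
$$\|Tr\|_{C^k(\Theta)}\lesssim\|K-\tilde K\|_{C^{k-1}}+h\|\tilde K\|_{C^k}.$$
Taking $\tilde K$ to be a mollification of $K$ proves the claim.

By Lemma 6, $|\int Tr\,d(\mu-\nu)|\le M(\mu,\nu)$ for all $j$ once $m\ge m_0$. Together with (9), this gives (3) with $b=0$, where $w_{ji}$ is the value of $\Pi\psi_j$ on $B_i$.

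**Step 3. Rough kernels.** Take an even $\varphi\in C_c^\infty(\mathbb R^d)$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Let $S$ denote convolution with $\epsilon^{-d}\varphi(\cdot/\epsilon)$, where $\epsilon=2h\|\nabla\varphi\|_1$. Functions on $\Omega$ are extended by zero.

The function $Sv$ has Lipschitz constant at most $\|v\|_\infty/2h$. So $(I-\Pi)S$ has norm at most $\frac12$ on $L^\infty(\Omega)$, and the equation
$$v-(I-\Pi)Sv=r$$
has a solution with $\|v\|_\infty\lesssim h$. The function $w=\Pi\psi+\Pi Sv$ is bounded and constant on bins, and $\psi-w=v-Sv$ on $\Omega$.

For $y\in\Theta$, the function $g=K(\cdot-y)$ is supported in $\Omega$, and Taylor's formula gives $\|g-Sg\|_\infty\lesssim h^s$. Therefore
$$|T(\psi-w)(y)|=\Big|\int v\,(g-Sg)\Big|\lesssim h^{s+1}.$$
Replacing each $\psi_j$ in (9) by the corresponding $w$ gives (3). ∎

## Appendix C. Proofs for Section 3

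**Proof of Proposition 11.** On $\Theta$ we have $\phi_i\ge c|B_i|$ and $|\partial^\alpha\phi_i|\le C_\alpha|B_i|$. Here $C_\alpha$ does not depend on the bins, and neither does $c>0$ if $K$ is positive on $\Omega-\Theta$. The constants below may depend on $c$.

Let $\hat\mu$ be the MLE, with atoms $\hat\theta\in\Theta^k$. Write $\lambda_i=\lambda_i(\mu)$ and $\hat\lambda_i=\lambda_i(\hat\mu)$. Comparing the likelihoods at $\hat\mu$ and $\mu$ gives
$$\sum_i\Big(\lambda_i\log\frac{\lambda_i}{\hat\lambda_i}-\lambda_i+\hat\lambda_i\Big)\le\sum_i\varepsilon_i\log\frac{\hat\lambda_i}{\lambda_i}.\tag{10}$$
The left side is at least $\sum_i(\lambda_i^{1/2}-\hat\lambda_i^{1/2})^2$. By Cauchy–Schwarz and (4), this is at least $\frac14(\sum_i|\lambda_i-\hat\lambda_i|)^2\ge M^2(\hat\mu,\mu)/4\Lambda^2$.

On the convex body $D=[0,1]\times\Theta^k\times\Theta$, define the random function
$$Z(u,\eta,y)=\sum_i\varepsilon_i\,\frac{\phi_i(y)}{(1-u)\lambda_i+uk^{-1}\sum_j\phi_i(\eta_j)} .$$
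Every derivative of each quotient is bounded uniformly in $i$. The $\varepsilon_i$ are independent and centered, and their variances sum to at most $1/t$. So $\mathbb E|\partial^\alpha Z|^2\le C_\alpha'/t$ pointwise for every $\alpha$. The Sobolev embedding on $D$ gives $\mathbb E\|Z\|^2_{C^k(D)}\lesssim1/t$.

By Lemma 6, the right side of (10) equals
$$\int_0^1\!\int Z(u,\hat\theta,y)\,d(\hat\mu-\mu)(y)\,du\lesssim\|Z\|_{C^k(D)}\,M(\hat\mu,\mu).$$
Thus $M(\hat\mu,\mu)\lesssim\Lambda^2\|Z\|_{C^k(D)}$, and the claim follows. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Lemma 12

(i) The Hellinger affinity of the two laws is
$$\exp\Big(-\frac t2\sum_i\big(\sqrt{\lambda_i(\mu)}-\sqrt{\lambda_i(\nu)}\big)^2\Big)\ge e^{-t\Delta/2}\ge e^{-1/2}.$$
By Le Cam's inequality, the pointwise minimum of the two laws has mass at least $1/2e$. The triangle inequality then shows that the two risks of any estimator sum to at least $W_1(\mu,\nu)/2e$.

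(ii) Let $\kappa=K^{1/2k}$ and fix $x\in\Omega$. Let $\tau\lesssim1$ be the maximum of $\kappa(x-y)$ over the atoms $y$ of $\mu+\nu$. If $\tau=0$, both intensities vanish at $x$.

Otherwise, fix $\Phi\in C_c^\infty(\mathbb R)$ with $\Phi(u)=u^{2k}$ on $[0,1]$. The function $f(y)=\tau^{2k}\Phi(\kappa(x-y)/\tau)$ equals $K(x-y)$ at the atoms, and $\|f\|_{C^k(\Theta)}\lesssim\tau^k$. By Lemma 6,
$$\big(K*(\mu-\nu)(x)\big)^2\lesssim\tau^{2k}M^2(\mu,\nu)\le kM^2(\mu,\nu)\,K*(\mu+\nu)(x).$$
Applying Cauchy–Schwarz on each bin gives $\Delta\lesssim|\Omega|M^2$. ∎

### D.2 Proof of Proposition 13

Let $\mathcal K$ be the closure in $C^s(\mathbb R)$ of the smooth densities supported in $(-1,1)$. Let $O_L\subseteq\mathcal K$ be the set of kernels for which (6) holds for some $n\ge L$ and $\rho\in[r_n,2r_n]$. This set is open. By Baire's theorem, it suffices to show that it is dense.

Fix a large integer $N$, depending on $L,s,k$. The densities $G=\chi^N$, with $\chi\ge0$ smooth and supported in $(-1,1)$, are dense in $\mathcal K$. Indeed, if $\zeta\ge0$ is a smooth cutoff equal to $1$ on the support of a smooth density $G_0$, then $(\zeta(G_0+\epsilon)^{1/N})^N=G_0+\epsilon\zeta^N$, which we normalize. We fix such a $G$ and approximate it by elements of $O_L$. Constants may depend on $G$ and $N$, and $n$ is large.

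**Step 1. Exact cancellation.** Let $F$ be the difference of the distribution functions of $\mu_\rho$ and $\nu_\rho$. For any integrable $H$, the bin integrals of $H*(\mu_\rho-\nu_\rho)$ are the increments of $H*F$ between cut points. Put $\omega=\pi n$, so that $\omega x\in2\pi\mathbb Z$ at every cut point $x$. For a phase $\vartheta$, set
$$V(y)=\cos(\vartheta-\omega y)F(y),\qquad v=\int V=\frac1\omega\int\sin(\vartheta-\omega y)\,d(\mu_\rho-\nu_\rho)(y).$$

Let $P(\xi)=\int e^{i\xi y}d(\mu_1-\nu_1)$. The mean of $|P|^2$ over $[\xi,2\xi]$ tends to $2/k$ as $\xi\to\infty$. Also $\omega r_n\to\infty$, because $s+1<k$. We can therefore choose $\rho\in[r_n,2r_n]$ with $|P(\omega\rho)|\ge k^{-1/2}$, and then $\vartheta$ with $\omega v\ge k^{-1/2}$. Define
$$H(x)=v^{-1}\big[G*V(x)-\cos(\vartheta+\omega x)\,G*F(x)\big].$$
At a cut point $x$ we have $\cos(\vartheta+\omega(x-y))F(y)=V(y)$. Hence
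$$H*F(x)=v^{-1}\big[G*V*F(x)-G*F*V(x)\big]=0 .$$
So $H$ gives the two signals identical bin integrals.

**Step 2. Size of the perturbation.** For smooth $g$,
$$|v^{-1}g*V(x)-g(x)|\lesssim\rho\sup_{|y|\le\rho}|g'(x-y)|,\qquad|g*F(x)|\lesssim\rho^k\sup_{|y|\le\rho}|g^{(k-1)}(x-y)| .$$
For the first bound, integration by parts bounds the left side by $(\omega v)^{-1}$ times the total variation of $y\mapsto(g(x-y)-g(x))F(y)$. The second holds because $F$ is bounded, supported in $[-\rho,\rho]$, and orthogonal to polynomials of degree at most $k-2$.

Applying these bounds to $G$ and its derivatives gives
$$\|H-G\|_{C^s}\lesssim\rho+n^{s+1}\rho^k\to0 .$$
Since $|G^{(j)}|\lesssim\chi^{N-k}$ for $j\le k$, they also give
$$|H-G|\lesssim\tau(\chi+\rho)^{N-k},\qquad\text{where }\tau:=\rho+n\rho^k\lesssim n^{-\min\{s,1/k\}} .$$

**Step 3. Positivity.** The last bound shows that $H\ge0$ wherever $\chi\ge C\tau^{1/k}$, for a large constant $C$. Elsewhere $H\ge-C'\tau^{N/k}$. The support of $H$ lies in a fixed compact subset of $(-1,1)$. Add to $H$ the function $C'\tau^{N/k}\zeta$, where $\zeta\ge0$ is a smooth cutoff equal to $1$ on that set, and normalize.

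The resulting densities lie in $\mathcal K$ and converge to $G$ in $C^s$. By Step 1, their sum in (6) is $O(\tau^{N/k})$. This is $o(n^{-L})$ if $N$ is large enough. ∎

## Appendix E. Proofs for Section 5

**Proof of Proposition 14.** *Gaussian grids.* Let $\sigma\in\mathcal S$, and let $\tau_l^2$ be the variances of $K$. By Lemma 8, $K*\sigma$ is a nonzero element of $V_1\otimes\dots\otimes V_d$. Here $V_l$ is spanned by the $2k$ functions $x^ae^{-(x-y)^2/2\tau_l^2}$ such that $y$ occurs more than $a$ times among $z_{1,l},\dots,z_{2k,l}$.

A nonzero function $\sum_jP_j(x)e^{c_jx}$, with real polynomials $P_j$ and distinct real $c_j$, has fewer than $\sum_j(1+\deg P_j)$ real zeros (Pólya and Szegő, 1976, Part V, Problem 75). So a nonzero element of $V_l$ has fewer than $2k$ zeros, and it cannot integrate to zero over $2k$ disjoint intervals. The integration maps $V_l\to\mathbb R^{2k}$ are thus injective, and so is their tensor product. This proves (7).

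*Generic pixels.* Let $\phi(x)=\int_BK(x+x')dx'$, so that $\int_{B+a}K*\sigma=\phi*\sigma(a)$. The function $\phi$ is analytic and integrable, with positive integral. We first parametrize $\mathcal S$.

Let $Q$ be the space of polynomials of degree less than $2k$ in each variable. For $z\in(\mathbb R^d)^{2k}$, let $I_zf\in Q$ be the tensor-product Hermite interpolant of $f$ with nodes $z_{1,l},\dots,z_{2k,l}$ in the $l$-th variable. By Lemma 8(i), each $\sigma\in\mathcal S$ acts on smooth functions as $v\circ I_z$, where $v=\sigma|_Q$.

Let $\Gamma$ be the set of pairs $\big(z,(\mu-\nu)|_Q/M(\mu,\nu)\big)$, where $z$ lists the atoms of distinct $\mu,\nu\in\mathcal U_k(\mathbb R^d)$. This is the graph of a semialgebraic map on a subset of $\mathbb R^{2dk}$. Its closure $\bar\Gamma$ is therefore a finite union of smooth manifolds of dimension at most $2dk$ (Bochnak et al., 1998, Sections 2.8–2.9). The set $\bar\Gamma$ contains every pair $(z,v)$ arising from $\mathcal S$, and the normalization ensures that $v\ne0$ on $\bar\Gamma$.

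For $p=(z,v)$, put $G(p,a)=v\big(I_z[\phi(a-\cdot)]\big)$. Divided differences of a smooth function depend smoothly on the nodes, by the Hermite–Genocchi formula. So $G$ is smooth in $(p,a)$. By Lemma 8(ii), $G(p,\cdot)$ is analytic and not identically zero for each $p\in\bar\Gamma$. Consequently, if $G(p,a_i)=0$ for all $i\le m$, there are multi-indices $\alpha_i$ with
$$\partial_a^{\alpha_i}G(p,a_i)=0,\qquad\nabla_a\partial_a^{\alpha_i}G(p,a_i)\ne0,\qquad i=1,\dots,m.$$

Fix the $\alpha_i$, and restrict $p$ to one of the manifolds. The $m$ equations have independent differentials, because the $i$-th involves $a_i$ and no other $a_j$. Their solutions $(p,a_1,\dots,a_m)$ thus form a manifold of dimension at most $2dk+md-m<md$. Its projection to $(\mathbb R^d)^m$ is null. Outside the countable union of these null sets, (7) holds. ∎

## Appendix F. Proofs for Section 6

### F.1 Proof of Lemma 16

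Write $K(x)=\kappa(|x|^2)$, where $\kappa=v^2/\pi$ and $v(s)=J_1(\sqrt s)/\sqrt s$ is entire. Then
$$K(Re^{i\varphi}-y)=\kappa\big((R-ye^{-i\varphi})(R-\bar ye^{i\varphi})\big)=\sum_{p,q\ge0}c_{pq}\,y^p\bar y^q\,e^{-i(p-q)\varphi},$$
with $c_{k0}=(-R)^k\kappa^{(k)}(R^2)/k!$. We first show that $c_{k0}\neq0$.

Bessel's equation reads $4sv''+8v'+v=0$, and $v(R^2)=0\ne v'(R^2)$. Repeated differentiation gives $v^{(n)}(R^2)=v'(R^2)q_n(R^{-2})$, where
$$q_0=0,\qquad q_1=1,\qquad q_{n+2}(X)=-X\big((n+2)q_{n+1}(X)+q_n(X)/4\big).$$
For $n\ge1$, the polynomial $q_n$ has rational coefficients and leading term $(-1)^{n-1}n!X^{n-1}$. By Leibniz's rule,
$$\pi\kappa^{(k)}(R^2)=v'(R^2)^2\,Q(R^{-2}),\qquad Q=\sum_{n=1}^{k-1}\binom knq_nq_{k-n}.$$
The rational polynomial $Q$ has leading coefficient $(-1)^k(k-1)k!\ne0$. The positive zeros of $J_1$ are transcendental (Siegel, 1929). Hence $Q(R^{-2})\ne0$, and so $c_{k0}\ne0$.

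The functions $e^{-il\varphi}$, $|l|\le k$, are linearly independent on $I$. So there is a trigonometric polynomial $A$ such that $\int_IA(\varphi)e^{-il\varphi}d\varphi$ equals $1/c_{k0}$ for $l=k$ and vanishes for the other $|l|\le k$. Among the terms with $p+q\le k$, only $(p,q)=(k,0)$ survives the integration. ∎

### F.2 Proof of Theorem 4: Upper Bound

We may assume that $h\le1$. Set
$$a=\max\{h,\,t^{-1/(2k-1)}\},\qquad\rho_*=(a/t)^{1/2k}.$$
Then $\rho_*$ has the order of the claimed rate, $\rho_*\le a$, and $t^{-1/2}\le a\le1$. Write $K=u^2$ with $u(x)=J_1(|x|)/(\sqrt\pi|x|)$.

**Step 1. A pilot estimator.** By binomial thinning, split the data into independent samples $X'$ and $X''$, each with illumination time $t/2$. Proposition 10 applied to $X'$ gives an estimator $\tilde\mu$ such that $\tilde M=M(\tilde\mu,\mu)$ satisfies $\mathbb E\tilde M^2\lesssim1/t$.

Let $z_0\in\Theta$ be the mean of $\tilde\mu$, and let $\delta$ be the diameter of $\operatorname{supp}\mu$. Comparing first moments shows that the atoms of $\mu$ lie within $\delta+C\tilde M$ of $z_0$. Comparing second moments then shows that the atoms of both measures lie within $\delta':=C(\delta+\tilde M^{1/2})\lesssim1$ of $z_0$.

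**Step 2. The ring statistic.** By hypothesis and compactness of $\Theta$, there are finitely many triples $(R,I,\gamma)$, with $0<\gamma\le1$, such that for every $z_0\in\Theta$ one of the sectors
$$\{z_0+re^{i\varphi}:R\le r\le R+\gamma,\ \varphi\in I\}$$
lies in $\Omega$. Choose such a triple, take $A$ from Lemma 16, and define
$$w(z_0+re^{i\varphi})=\frac{A(\varphi)}{\gamma ar}\quad\text{for }R\le r\le R+\gamma a,\ \varphi\in I,$$
with $w=0$ elsewhere. Then $\|w\|_1\lesssim1$ and $\|w\|_2^2\lesssim1/a$. Let $w_i$ be the value of $\Pi w$ on $B_i$, and let $f=T\Pi w$. We estimate
$$D=\int(y-z_0)^k\,d(\mu-\tilde\mu)\qquad\text{by}\qquad\hat D=\frac2t\sum_iw_iX_i''-\int f\,d\tilde\mu .$$
Thus $\hat D=\int f\,d(\mu-\tilde\mu)+N$, where $N$ is centered given $X'$.

*Bias.* Let $f_0(y)=\int_IA(\varphi)K(z_0+Re^{i\varphi}-y)\,d\varphi$. Since $f(y)=\int w\,\Pi[K(\cdot-y)]$, passing from $f_0$ to $f$ moves the argument of $K$ by at most $\gamma a+h\le2a$. Hence $\|f-f_0\|_{C^k(\Theta)}\lesssim a$.

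By Lemma 16, all derivatives of $g(y)=f_0(y)-(y-z_0)^k$ of order at most $k$ vanish at $z_0$. Rescale the disc of radius $\delta'$ about $z_0$ to the unit disc. After rescaling, $g$ has $C^k$ norm $O(\delta'^{\,k+1})$, and the two measures have moment distance $O(\delta'^{-k}\tilde M)$. Applying Lemma 6 to $f-f_0$ on $\Theta$, and to the rescaled $g$ on the unit disc, gives
$$|\hat D-D|\lesssim(a+\delta')\tilde M+|N|.\tag{11}$$

*Variance.* The support of $\Pi w$ lies within $2a$ of the circle $|x-z_0|=R$, on which $u(\cdot-z_0)$ vanishes. So $K*\mu\lesssim(a+\delta+\tilde M)^2$ on this support. Since $\|\Pi w\|_2\le\|w\|_2$,
$$\mathbb E\big[|N|^2\mid X'\big]=\frac2t\int|\Pi w|^2\,K*\mu\lesssim\frac{(a+\delta+\tilde M)^2}{ta}.\tag{12}$$

**Step 3. Correcting one coefficient.** Put $\hat p=p_{\tilde\mu}-\hat D$. Expand $p_\mu$ and $p_{\tilde\mu}$ in powers of $z-z_0$. Corresponding coefficients differ by $O(\tilde M)$.

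Let $m_l$ denote the complex moments about $z_0$ of either measure, so that $m_l=O(\delta')$ for $1\le l\le k$. By Newton's identities, the constant coefficient is $-m_k$ plus a polynomial in $m_1,\dots,m_{k-1}$ with no constant or linear term. Hence, for $z$ within distance $1$ of $\Theta$,
$$p_\mu(z)-p_{\tilde\mu}(z)=-D+O\big(\tilde M(|z-z_0|+\delta')\big).$$
Let $\ell(z)=\max_j|z-\theta_j|$. Then $\delta\le2\ell(z)$ and $|z-z_0|\le\ell(z)+\delta'$. Combining these bounds with (11), we obtain
$$|p_\mu(z)-\hat p(z)|\le Y\,\frac{a+\ell(z)}{\sqrt{ta}},\qquad Y:=C\sqrt{ta}\,\Big(\tilde M+\frac{\tilde M^{3/2}}a+\frac{|N|}{a+\delta}\Big).\tag{13}$$
By (12) and the inequalities $t^{-1/2}\le a\le1$,
$$\mathbb EY\lesssim\sqrt a+t^{-1/4}a^{-1/2}+1+t^{-1/2}a^{-1}\lesssim1 .$$

**Step 4. Locating the zeros.** Let $\hat\mu$ be uniform on the projections onto $\Theta$ of the $k$ zeros of $\hat p$. Put $r=(1+2Y)\rho_*$. If $r>1$, then $W_1(\hat\mu,\mu)\lesssim r$ trivially.

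Otherwise, let $z$ lie on the boundary of the union of the discs of radius $r$ about the $\theta_j$. We have $(ta)^{-1/2}=\rho_*^k/a$ and $\rho_*\le\min\{a,\ell(z)\}$. So (13) gives
$$|p_\mu(z)-\hat p(z)|\le2Y\rho_*^{k-1}\ell(z)<r^{k-1}\ell(z)\le|p_\mu(z)| .$$
As $p_\mu$ is deformed linearly into $\hat p$, no zero crosses this boundary. Each component of the union has diameter at most $2kr$, and projection onto $\Theta$ does not increase distances. Thus $W_1(\hat\mu,\mu)\le2kr$, and $\mathbb EW_1(\hat\mu,\mu)\lesssim\rho_*$.

To remove the randomization, output a minimizer of $\nu\mapsto\mathbb E[W_1(\hat\mu,\nu)\mid X]$ over $\mathcal U_k(\Theta)$. By the triangle inequality, this at most doubles the risk. ∎

### F.3 Proof of Theorem 4: Lower Bound

Fix a closed disc $U$ in the interior of $\Theta$. For $z_0\in U$ and small $\rho$, let $\mu$ and $\nu$ be uniform on the solutions of $(z-z_0)^k=\rho^k$ and of $(z-z_0)^k=-\rho^k$. Then $W_1(\mu,\nu)\asymp\rho$. All real moments of order less than $k$ agree, so $|K*(\mu-\nu)|\lesssim\rho^k$ on $\Omega$.

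The zeros of $J_1$ are simple, so $u^2+|\nabla u|^2\gtrsim1$ on bounded sets. The intensity $\frac12K*(\mu+\nu)(x)$ is the mean of $u(x-z_0-\rho\zeta)^2$ over the $2k$-th roots of unity $\zeta$. If $u$ is replaced by its linearization at $x-z_0$, this mean becomes $u^2+\rho^2|\nabla u|^2/2\gtrsim u^2+\rho^2$. The linearization error is $O(\rho^2)$, so Minkowski's inequality gives, for small $\rho$,
$$K*(\mu+\nu)(x)\gtrsim K(x-z_0)+\rho^2 .$$
Let $\bar K_i(z_0)$ be the average of $K(\cdot-z_0)$ over $B_i$. It follows that
$$\Delta(\mu,\nu)\lesssim\rho^{2k}\sum_i\frac{|B_i|}{\bar K_i(z_0)+\rho^2}.\tag{14}$$

Assumption 1 allows thin bins aligned with the rings about a particular center, so we average over $z_0$. Within a bounded region, the set $\{|u|\le\epsilon\}$ lies within $O(\epsilon)$ of finitely many circles. It therefore meets any disc of radius $r$ in that region in area $O(r\epsilon)$.

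By Markov's inequality, $|u(\cdot-z_0)|\le(2\bar K_i(z_0))^{1/2}$ on at least half of $B_i$. The area bound with $r=h$, and Fubini's theorem with $r\asymp1$, give respectively
$$\bar K_i(z_0)^{1/2}\gtrsim|B_i|/h,\qquad\big|\{z_0\in U:\bar K_i(z_0)^{1/2}\le\epsilon\}\big|\lesssim\epsilon .$$
Put $\tau_i=\rho+|B_i|/h$. The first bound gives $\bar K_i+\rho^2\gtrsim\bar K_i+\tau_i^2$. The second, summed over the dyadic values $\epsilon=2^j\tau_i$ with $j\ge0$, gives $\int_U(\bar K_i+\tau_i^2)^{-1}dz_0\lesssim1/\tau_i$. By (14), some $z_0\in U$ satisfies
$$\Delta(\mu,\nu)\lesssim\rho^{2k}\sum_i\frac{|B_i|}{\tau_i}\le\rho^{2k}\min\Big\{\frac{|\Omega|}\rho,\ mh\Big\}\lesssim\frac{\rho^{2k}}{\rho+h}.$$
Take $\rho=c\rho_*$ with $c$ small. Then $\rho+h\ge ca$, so $t\Delta(\mu,\nu)\lesssim c^{2k-1}$. Lemma 12(i) gives $\mathcal R(t,m)\gtrsim\rho_*$. ∎
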